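\documentclass[12pt]{scrartcl}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\DeclareMathOperator{\cost}{cost}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Kappa}{\mathrm{K}}
\newcommand{\tX}{\tilde{X}}
\newcommand{\tC}{\tilde{C}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{On resolution coresets: a short proof by reflection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent\textbf{Abstract.}
Fiedler, Gritzmann and Klemm proved that a $d$-dimensional image can be
coarsened to at most $2^{8d/3}k^d\epsilon^{-2d/3}$ voxels while the cost of
weight-constrained least-squares clustering into $k$ clusters is preserved up
to a relative error $\epsilon$. We give a short, self-contained proof that
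treats all dimensions at once. Each point is paired with its mirror image in a
face of the coarse grid. In an optimal clustering no such pair contributes
positively to the error, so only a thin layer along the boundary of the image
has to be estimated. The same argument replaces $k^d$ by $k$ and leaves the
rest of the bound unchanged. This answers a question of those authors.
\end{abstract}

\section{Introduction}\label{sec:intro}

Clustering with prescribed cluster weights is used in materials science to
reconstruct the grains of a polycrystal from measured volumes and centers
\cite{ABGLP15,AFGK22}. The data points are the voxels of an image, and the
resulting linear program has one variable for every voxel and grain. It is
therefore important to replace the data by a much smaller set, a
\emph{coreset}, with nearly the same clustering costs.

For arbitrary data in fixed dimension $d$, Fiedler and Gritzmann \cite{FG22},
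building on Har-Peled and Kushal \cite{HK07}, obtained coresets of size
$\mathcal{O}(k^2/\epsilon^{d+1})$. Random sampling gives sizes that are nearly
linear in $k$; see \cite{PSSW26}. These coresets are no longer images. Fiedler,
Gritzmann and Klemm \cite{FGK} showed that it suffices to lower the resolution:
there are \emph{resolution coresets} of size at most
$2^{8d/3}(k/\epsilon^{2/3})^d$. They also asked whether the factor $k^d$ can be
reduced.

Their proof, the only one we know of, first settles $d=1$. It determines an
optimal unconstrained clustering from the Karush--Kuhn--Tucker conditions, and
it uses integer optima and power diagrams \cite{BG12} to count the coarse
voxels that are split between clusters. For general $d$, it induces a
clustering instance on every axis-parallel line and then reassembles the
coresets of these instances.

Our proof needs none of these steps. We keep the construction of \cite{FGK},
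write its error as a single inner product, and bound that inner product by a
reflection. Since split voxels are never counted, $k$ enters only through a
volume bound, and the size of the coreset becomes linear in $k$.

Section~\ref{sec:notation} gives the definitions and the theorem.
Section~\ref{sec:basics} derives the formula for the error,
Section~\ref{sec:proof} proves the theorem, and Section~\ref{sec:final} adds
some remarks.

\section{Notation and main result}\label{sec:notation}

We work in the setting of \cite{FGK}. Throughout, $[\ell]=\{1,\ldots,\ell\}$,
and $\norm{\cdot}$ is the Euclidean norm.

\subsubsection*{Resolution}

For $\bm\rho=(\rho_1,\ldots,\rho_d)\in\N^d$, divide $[0,1]^d$ into congruent
boxes, called \emph{voxels}, with side lengths
$2^{-\rho_1},\ldots,2^{-\rho_d}$. The \emph{resolution set} $X(\bm\rho)$
consists of their centers. Every center has the weight $1/|X(\bm\rho)|$, the
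volume of its voxel. As the set determines the weights, we omit them from the
notation.

\subsubsection*{Weight-constrained clustering}

Let $\Kappa=(\kappa_1,\ldots,\kappa_k)$ consist of positive numbers with sum
$1$. A (weight-constrained) \emph{clustering} of a resolution set $X$ is a
family $C=(\xi_{ia})_{i\in[k],\,a\in X}$ of nonnegative numbers with
\[
  \sum_{i=1}^k \xi_{ia}=1 \quad (a\in X),
  \qquad
  \frac{1}{|X|}\sum_{a\in X}\xi_{ia}=\kappa_i \quad (i\in[k]).
\]
For \emph{sites} $S=\{s_1,\ldots,s_k\}$, which may lie anywhere in $\R^d$, set
\[
  \cost(X,C,S)=\frac{1}{|X|}\sum_{i=1}^k\sum_{a\in X}\xi_{ia}\norm{a-s_i}^2,
  \qquad
  \cost(X,S)=\min_C\,\cost(X,C,S).
\]
The minimum exists because the clusterings form a nonempty polytope.

\subsubsection*{Resolution coresets}

Let $X=X(\bm\rho)$ and $\tX=X(\bm\tau)$, where $\bm\tau\le\bm\rho$
componentwise. The set $\tX$ is an \emph{$\epsilon$-resolution coreset} for
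$(k,X,\Kappa)$ if there are an \emph{offset} $\Delta\ge0$ and an
\emph{extension} $g$, mapping clusterings of $\tX$ to clusterings of $X$, such
that
\begin{align}
  (1-\epsilon)\cost(X,g(\tC),S)&\le\cost(\tX,\tC,S)+\Delta,
     \tag{a}\label{eq:a}\\
  \cost(\tX,S)+\Delta&\le(1+\epsilon)\cost(X,S)
     \tag{b}\label{eq:b}
\end{align}
for all sets $S$ of $k$ sites and all clusterings $\tC$ of $\tX$.

\subsubsection*{Main result}

\begin{theorem}\label{th:main}
For all $\bm\rho\in\N^d$, $k$, $\Kappa$ and $\epsilon\in(0,1/2]$, the instance
$(k,X(\bm\rho),\Kappa)$ has an $\epsilon$-resolution coreset $\tX$ with
\[
  |\tX|\le 2^{8d/3}\,\frac{k}{\epsilon^{2d/3}}.
\]
\end{theorem}

Since $k\le k^d$, this contains \cite[Thm.~1]{FGK}, including its constant.

\section{Some basics for the analysis}\label{sec:basics}

\subsubsection*{Structure of the proof of Theorem~\ref{th:main}}

Identity \eqref{eq:identity} below expresses the error of coarsening as an
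inner product. Lemma~\ref{le:lower} bounds the cost from below, and
Lemma~\ref{le:reflection} confines the inner product to a boundary layer. The
Cauchy--Schwarz inequality then compares the two.

The merging function, the extension, the offset and the exact form of property
\eqref{eq:a} are taken from \cite{FGK}. So is the plan of applying the
Cauchy--Schwarz inequality on a small exceptional set and comparing the result
with a lower bound for the cost. Lemma~\ref{le:lower} is Shannon's lower bound
for quantization \cite{Sha59,GN98}, applied after adding uniform noise. The
exchange step in Lemma~\ref{le:reflection} is the classical monotonicity of
optimal transport plans; see \cite[Ch.~2]{Vil03}. We prove both facts where
they are used. The same inner product appears in work of Jacobs and Phillips
\cite{JP26}, who bound it for H\"older densities through the regularity of the
transport map. The new step here is the reflection in
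Lemma~\ref{le:reflection}.

\subsubsection*{Clusterings as random pairs}

It is convenient to write weighted sums as expectations. By means of
$\Prob(x=a,\,\iota=i)=\xi_{ia}/|X|$, a clustering $C$ of $X$ is the same as the
distribution of a pair $(x,\iota)$ in which $x$ is uniform on $X$ and
$\Prob(\iota=i)=\kappa_i$. If $v=s_\iota$ denotes the assigned site, then
\[
  \cost(X,C,S)=\E\norm{x-v}^2 .
\]

\subsubsection*{Merging function}

Let $X=X(\bm\rho)$. For a number $m\in\N$, to be chosen in
Section~\ref{sec:proof}, set
\[
  h=2^{-m},\qquad \tau_t=\min\{\rho_t,m\}\quad(t\in[d]),\qquad \tX=X(\bm\tau).
\]
The \emph{merging function} $p\colon X\to\tX$ sends each point to the center of
the coarse voxel that contains it. Write
\[
  x=y+z,\qquad y=p(x).
\]
All coarse voxels contain the same pattern of points of $X$. Hence $y$ is
uniform on $\tX$, and $z$ is independent of $y$. If $\rho_t\le m$, then
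$z_t=0$. If $\rho_t>m$, then $z_t$ is uniform on the midpoints of the
$2^{\rho_t-m}$ equal subintervals of $[-h/2,h/2]$. In this case its variance is
$(h^2-4^{-\rho_t})/12$, and half of its values are positive, with mean $h/4$.
Thus, with $z_t^+=\max\{z_t,0\}$,
\begin{equation}\label{eq:moments}
  \E z_t=0,\qquad \E z_t^2\le\frac{h^2}{12},\qquad \E z_t^+\le\frac h8
  \qquad(t\in[d]).
\end{equation}

\subsubsection*{Merging error}

We take the offset $\Delta=\E\norm{z}^2$, which depends only on $\bm\rho$ and
$m$. If $(x,\iota)$ represents a clustering $C$ of $X$, then $(y,\iota)$
represents a clustering $p(C)$ of $\tX$. We have
\[
  \norm{y-v}^2+\norm{z}^2=\norm{x-v}^2+2\ip{z}{v}-2\ip{z}{y},
\]
and $\E\ip{z}{y}=0$ by independence. Taking expectations gives
\begin{equation}\label{eq:identity}
  \cost(\tX,p(C),S)+\Delta=\cost(X,C,S)+2\,\E\ip{z}{v}.
\end{equation}

\section{Proof of Theorem~\ref{th:main}}\label{sec:proof}

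\subsubsection*{Choice of the resolution}

Set $R=2^{5/3}\epsilon^{-2/3}$, so that the asserted bound is $k(2R)^d$. As
$\epsilon\le1/2$,
\begin{equation}\label{eq:R}
  \epsilon^2R^3=32,\qquad \epsilon R^2=(1024/\epsilon)^{1/3}\ge 12 .
\end{equation}
If $|X|<kR^d$, then $X$ itself is a coreset of the required size, with offset
$0$ and the identity as extension. Otherwise, let $m\in\N$ be minimal with
\begin{equation}\label{eq:size}
  |\tX|\ge kR^d .
\end{equation}
The value $m=0$ would give a single point, and raising $m$ by one multiplies
$|\tX|$ by at most $2^d$. Hence $|\tX|\le k(2R)^d$. It remains to derive
\eqref{eq:a} and \eqref{eq:b} from \eqref{eq:size}.

\subsubsection*{A lower bound for the cost}

\begin{lemma}\label{le:lower}
For all $C$ and $S$ we have $\cost(X,C,S)\ge dh^2R^2/24$.
\end{lemma}

\begin{proof}
Let $u$ be uniform on the cube $[-h/2,h/2]^d$ and independent of $(x,\iota)$.
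The translates of this cube by the points of $\tX$ have disjoint interiors,
because $2^{-\tau_t}\ge h$. By \eqref{eq:size}, the density of $y+u$ is
therefore at most $k^{-1}(Rh)^{-d}$. Adding the independent vector $z$ averages
translates of this density, so the same bound holds for $x+u$. Let
$\lambda=\pi e/(Rh)^2$. Jensen's inequality and the Gaussian integral give
\[
  e^{-\lambda\,\E\norm{x+u-v}^2}
  \le \E\, e^{-\lambda\norm{x+u-v}^2}
  \le \sum_{i=1}^k\E\, e^{-\lambda\norm{x+u-s_i}^2}
  \le \frac{(\pi/\lambda)^{d/2}}{(Rh)^{d}}
  = e^{-d/2}.
\]
Since $u$ has mean $0$ and $2\pi e<18$, it follows that
\[
  \cost(X,C,S)+\frac{dh^2}{12}=\E\norm{x+u-v}^2\ge\frac{d}{2\lambda}
  \ge\frac{dh^2R^2}{18}.
\]
Finally, $R^2/18-1/12\ge R^2/24$ because $R^2\ge6$.
\end{proof}

\subsubsection*{Coreset property \eqref{eq:a}}

For a clustering $\tC=(\tilde\xi_{ib})$ of $\tX$, define $C=g(\tC)$ by
$\xi_{ia}=\tilde\xi_{i,p(a)}$. In other words, $(y,\iota)$ represents $\tC$,
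and $z$ is independent of $(y,\iota)$. Thus $C$ is a clustering of $X$ with
$p(C)=\tC$ and $\E\ip{z}{v}=0$. By \eqref{eq:identity},
\begin{equation}\label{eq:exact}
  \cost(X,g(\tC),S)=\cost(\tX,\tC,S)+\Delta,
\end{equation}
which implies \eqref{eq:a}.

\subsubsection*{Coreset property \eqref{eq:b}}

Define the \emph{boundary part} $w$ of $z$ by
\[
  w_t=\begin{cases}
        0   & \text{if } h/2\le x_t\le 1-h/2,\\
        z_t & \text{otherwise}
      \end{cases}
  \qquad(t\in[d]).
\]

\begin{lemma}\label{le:reflection}
If $C$ attains $\cost(X,S)$, then $\E\ip{z}{v}\le\E\ip{w}{v}$.
\end{lemma}

\begin{proof}
Fix $t\in[d]$. We show that $\E[(z_t-w_t)v_t]\le0$. We may assume $\rho_t>m$,
since otherwise $z_t=w_t=0$.

Let $a,a'\in X$ differ only in coordinate $t$, with $a_t<a'_t$, and suppose
that $\xi_{ia}>0$ and $\xi_{ja'}>0$. Moving a small weight $\eta$ of $a$ from
cluster $i$ to cluster $j$, and the same weight of $a'$ from $j$ to $i$,
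preserves all constraints. It changes the cost by
$2\eta\,(a'_t-a_t)(s_j-s_i)_t$. By optimality, $(s_i)_t\le(s_j)_t$, and hence
\begin{equation}\label{eq:monotone}
  \E[v_t\mid x=a]\le\E[v_t\mid x=a'].
\end{equation}

Now consider the points of $X$ whose $t$th coordinate lies in $[h/2,1-h/2]$. As
$\rho_t>m$, this coordinate is never a multiple of $h/2$. Reflecting it in the
nearest multiple of $h$ therefore splits these points into pairs $a,a'$ with
\[
  a_t=qh-r,\qquad a'_t=qh+r,\qquad q\in[2^m-1],\quad 0<r<h/2 .
\]
The value of $z_t$ is $h/2-r$ at $a$ and $-(h/2-r)$ at $a'$. So the pair
contributes
\[
  \frac{h/2-r}{|X|}\,\Bigl(\E[v_t\mid x=a]-\E[v_t\mid x=a']\Bigr)
\]
to $\E[(z_t-w_t)v_t]$, and this is nonpositive by \eqref{eq:monotone}. At all
other points, $z_t=w_t$.
\end{proof}

The boundary part is small. Given $z_t\ne0$, the coordinate $x_t=y_t+z_t$ lies
outside $[h/2,1-h/2]$ for exactly one of the $1/h$ equally likely values of
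$y_t$: the largest if $z_t>0$, and the smallest if $z_t<0$. Hence
\eqref{eq:moments} and $0\le x_t\le1$ yield
\[
  \E w_t^2=h\,\E z_t^2\le\frac{h^3}{12},
  \qquad
  \E[w_tx_t]\le\E w_t^+=h\,\E z_t^+\le\frac{h^2}{8}.
\]
Let $C$ attain $c=\cost(X,S)$. By Lemma~\ref{le:reflection} and the
Cauchy--Schwarz inequality,
\[
  2\,\E\ip{z}{v}\le 2\,\E\ip{w}{x}+2\,\E\ip{w}{v-x}
  \le\frac{dh^2}{4}+\sqrt{\frac{dh^3c}{3}} .
\]
We have $dh^2\le24c/R^2$ by Lemma~\ref{le:lower}, and $h\le1/R$ because
$h^{-d}\ge|\tX|\ge R^d$. With \eqref{eq:R} we obtain
\[
  2\,\E\ip{z}{v}\le\biggl(\frac{6}{R^2}+\sqrt{\frac{8}{R^3}}\,\biggr)c
  \le\Bigl(\frac\epsilon2+\frac\epsilon2\Bigr)c .
\]
Thus, by \eqref{eq:identity},
\[
  \cost(\tX,S)+\Delta\le\cost(\tX,p(C),S)+\Delta\le(1+\epsilon)\cost(X,S).
\]
This is \eqref{eq:b}, and Theorem~\ref{th:main} is proved. \qed

\section{Final remarks}\label{sec:final}

The proofs of \eqref{eq:a} and \eqref{eq:b} use \eqref{eq:size} but not the
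minimality of $m$. They therefore also cover the particular grid of \cite{FGK},
which has $2^{\lceil\log_2(kR)\rceil}$ points on each axis. If $\bm\rho$ is
large enough in every coordinate, fewer than $7k^{1/d}\epsilon^{-2/3}$ points
per axis already suffice.

The offset can be dispensed with. By \eqref{eq:moments}, \eqref{eq:R} and
Lemma~\ref{le:lower}, we have $\Delta\le dh^2/12\le\epsilon\cost(X,C,S)$ for
all $C$ and $S$. In view of \eqref{eq:exact}, both coreset properties remain
true with $0$ in place of $\Delta$.

No bound that is independent of $\bm\rho$ can grow more slowly than linearly in
$k$. Indeed, let $k=|X|$, $\kappa_i=1/k$ and $S=X$. Then $\cost(X,S)=0$, so
\eqref{eq:b} forces $\cost(\tX,S)=0$, and $\tX$ must contain all $k$ sites.

The reflection relies on mirror images having equal weights and opposite values
of $z_t$. It does not address the questions on arbitrary weights and nonuniform
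tilings that are also raised in \cite[Sec.~7]{FGK}.

\end{document}
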